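# The optimal storage capacity of Potts networks and the information carried by a synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random concepts can be retrieved by a network of $N$ Potts units, with $S$ active states and sparseness $a$, when its symmetric weights are arbitrary and a small fraction of errors is tolerated. Hebbian weights give a capacity of order $NS^2/[a\ln(S/a)]$, and the logarithm has been explained by a presumed general limit of a fraction of a bit per synapse. We prove that there is no such limit. If $S/a$ is large and $aN$ is at least a power of $S/a$, order $NS^2/a$ patterns can be retrieved from extensive basins in a single sweep. For retrieval in a bounded number of sweeps we find the exact order of the optimal information per synapse, which is $\min\{\ln(S/a),\,\ln[aN/\ln(S/a)]\}$. The same law holds with unlimited retrieval time if $aN$ is at most a power of $S/a$. A constant bound does hold, for every learning rule and connectivity, when the depth of the retrieval wells is a fixed fraction of the energy range.

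## I. INTRODUCTION

The cortex can be viewed as a collection of local associative networks bound together by long-range synapses [1, 2]. If each local network is replaced by a unit with $S$ active states, one obtains a Potts network [3], in which a concept is a sparse combination of features and is recalled from a part of them. Kropff and Treves [4] proposed this as a model of semantic memory. For Hebbian weights and $c_M$ connections per unit, their mean-field analysis gives a capacity

$$p_c\sim\frac{c_MS^2}{a\ln(S/a)}. \tag{1}$$

The calculation was later extended and related to the underlying multimodular network [5].

To use Eq. (1) as a statement about such networks in general, one must know whether other weights could do much better. The argument offered in [4] is that Eq. (1) already amounts to a constant information per synapse. It rests on the belief, acknowledged there to be unproved, that no autoassociative network stores more than a fraction of a bit per synapse.

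There is good evidence for this belief. Gardner's calculation for optimal weights gives 2 bits per synapse for unbiased binary patterns and $1/(2\ln2)$ bits for sparse ones [6], and the latter value is reached by a Hebbian rule [7]. Potts perceptrons also give a bounded value [8]. For linear associative memories with Gaussian embeddings, the corresponding threshold has recently been proved (see [9] and the work of Barnfield et al. described there). All these analyses, however, take the inputs of a unit to be given random vectors. When errors are tolerated, as they are in Eq. (1), the inputs during retrieval come from an attractor that the network has some freedom to choose.

The known ways of exceeding the usual bounds do not settle the matter. Large capacities have been found numerically with a hidden layer, but with no requirement on the basins [10]. Exponential capacities of pairwise networks concern specially structured patterns [11]. Pruning raises the information per synapse if the deleted synapses are not counted [12]. The result closest to ours is that of Maass [13], who showed that feedforward threshold circuits can memorize logarithmically many bits per weight. Those circuits return one bit per query, on a designed set of noiseless inputs.

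In Section II we define retrieval for arbitrary weights. In Section III we construct a symmetric network that stores random patterns without the logarithmic correction of Eq. (1). In Section IV we prove three upper bounds that hold for all weights and any dilution. In Section V we combine these results to obtain the optimal information capacity.

## II. $S$-STATE NETWORKS WITH ARBITRARY WEIGHTS

Unit $i\in\{1,\dots,N\}$ has a state $\sigma_i\in\{0,1,\dots,S\}$, where $0$ is quiescent. The patterns $\xi^1,\xi^2,\dots$ have independent entries, with

$$P(\xi_i^\mu=0)=1-a,\qquad P(\xi_i^\mu=k)=a/S\quad(1\le k\le S).$$

We call a pair $(i,k)$ with $k\ge1$ a *feature*, and identify a state with the set of its active features. Thus $|\sigma|$ is the number of active units. We write $\sigma_A$ for the part of $\sigma$ on a set $A$ of units, and put

$$K=aN,\qquad \lambda=\ln(S/a),\qquad \Lambda=\min\{\lambda,\ \ln(K/\lambda)\}.$$

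The parameters $S$ and $a$ may depend on $N$. We assume throughout that $S/a\ge2$ and $K/\lambda\to\infty$. Since $NS=Ke^\lambda$, it follows that $\ln(NS)=o(K)$.

The connections form a graph of maximum degree $c_M\ge1$, fixed before the patterns are drawn. Full connectivity means $c_M=N-1$ with all pairs connected. A *network* consists of real weights $J_{ij}^{kl}=J_{ji}^{lk}$ on connected pairs $i\ne j$ and real thresholds $U_i^k$, all of which vanish when a state index is $0$. They may depend on the patterns in any way. The local fields and the Hamiltonian are

$$h_i^k=\sum_{j\ne i}J_{ij}^{k\sigma_j}-U_i^k,\qquad H(\sigma)=-\sum_{i<j}J_{ij}^{\sigma_i\sigma_j}+\sum_iU_i^{\sigma_i}.$$

When a unit is updated, it keeps its state if that state maximizes $h_i^k$, and otherwise moves to the smallest maximizer. Every change strictly lowers $H$. A *sweep* updates each unit once, and a *schedule* specifies in advance the order used in each sweep. The *cyclic* schedule always uses the order $1,\dots,N$.

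Fix constants $0<r<\rho<1$ and an error tolerance $\delta>0$. A state $\sigma$ is a *cue* for $\xi$ if

$$|\sigma\cap\xi|\ge\rho K,\qquad |\sigma\setminus\xi|\le rK,$$

and it is *close* to $\xi$ if $|\sigma\triangle\xi|\le\delta K$. The pattern is *retrieved within $T$ sweeps* if, from every cue, the state after $T$ sweeps is a fixed point close to it. For $T=\infty$ we use the fixed point eventually reached. The capacity $p_c(T)$ is the largest $p$ such that, with probability at least $1/2$, some network retrieves all of $\xi^1,\dots,\xi^p$ under the cyclic schedule.

Put $\gamma=\frac14\min\{r,1-\rho\}$. We take $\delta$ small enough that $\delta[1+\log_2(e/\delta)]\le\gamma/8$ and $\delta\le\gamma$. The number of states close to a given state is then at most

$$\sum_{j\le\delta K}\binom{NS}{j}\le\Big(\frac{eNS}{\delta K}\Big)^{\delta K}\le V,\qquad V\equiv e^{\gamma K\lambda/8}. \tag{2}$$

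The entropy of a pattern lies between $K\lambda$ and $K(\lambda+1)$, and by Eq. (2) a close state leaves only a small fraction of it undetermined. As in [4], we count all $M=Nc_MS^2$ synaptic variables, whether or not they are zero, and measure the information per synapse by

$$B=\frac{pK\lambda}{M}=\frac{p\,a\ln(S/a)}{c_MS^2}.$$

We will use the Chernoff bound in the following form. For each $\epsilon>0$ there is $c>0$ such that a binomial variable of mean at most $2K$ deviates from its mean by more than $\epsilon K$ with probability at most $2e^{-cK}$.

## III. REMOVING THE LOGARITHMIC CORRECTION

We now show that $B$ can be of order $\Lambda$, and so is unbounded.

**Theorem 1.** *Let the connectivity be full, let $\epsilon=\min\{\delta/6,(\rho-r)/12\}$, and suppose that $S/a\ge C_0\equiv\max\{e^{21},1/\epsilon\}$. There are an integer*

$$p\ge\frac{\epsilon^2}{168}\,\frac{NS^2}{a}\,\frac{\Lambda}{\lambda} \tag{3}$$

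*and an initial segment $D$ of at most $2\epsilon N$ units such that the following hold with probability tending to one.*

*(i) Some network retrieves all $p$ patterns within one sweep of the cyclic schedule.*

*(ii) Some network, under every schedule, takes every cue in which $D$ is quiescent to a fixed point close to the corresponding pattern within three sweeps.*

We arrange the patterns in rows of length about $\epsilon S/a$, so that a given feature occurs in few patterns of each row. The units of $D$ find the address of the cued pattern and display it to the other units. Each remaining feature must then single out one position in each row.

If the position were available as a numerical input, a parabola could do this with a bounded number of coefficients, as in the construction of neighborly polytopes [14]. But features are either on or off, and writing the position in binary separately for each row would bring back the logarithm. We avoid this with the triangular Fourier construction used in coin weighing [15].

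### A. An address code

Let $q=2^b$ with $b\ge1$, and put $\nu=4b+1$ and $Q=2^\nu=2q^4$. Let $\mathcal I$ be the family of subsets of $\{1,\dots,\nu\}$ with at least $2b+1$ elements, so that $|\mathcal I|=q^4$.

Each $I\in\mathcal I$ has $2^{|I|-1}\ge q^2$ subsets of even size, which we number from $1$. For $z\subseteq\{1,\dots,\nu\}$, let $R_I(z)$ be the number given to $z\cap I$ if this set has even size, and let $R_I(z)=Q$ otherwise.

Given $L\ge1$, an *address* is a pair $(I,t)$ with $I\in\mathcal I$ and $t\in\{1,\dots,q\}^L$. Write

$$(s_0(t),\dots,s_{2L}(t))=(1,\,t_1,\dots,t_L,\,t_1^2,\dots,t_L^2).$$

The *codeword* of $(I,t)$ is the binary vector of length $\ell=(2L+1)Q$ with entries

$$u^{I,t}_{j,z}=\mathbf 1\{R_I(z)\le s_j(t)\}.$$

**Lemma 1.** *Let $P$ be a set of addresses containing at most one address for each $I$. There is $w\in\mathbb R^\ell$ such that $w\cdot u^{I,t}=1$ for $(I,t)\in P$, and $w\cdot u^{I,t}\le-1$ for every other address.*

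*Proof.* Consider the linear forms

$$\phi_{I,j}(u)=2^{|I|-\nu}\sum_z(-1)^{|z\cap I|}u_{j,z}.$$

They satisfy

$$\phi_{I,j}(u^{I,t})=s_j(t),\qquad \phi_{I,j}(u^{I',t})=0\quad\text{if } I\not\subseteq I'. \tag{4}$$

For the first identity, $u^{I,t}_{j,z}=1$ for exactly $s_j(t)$ values of $z\cap I$. All of them have even size, and each arises from $2^{\nu-|I|}$ sets $z$. For the second, adding or removing an element of $I\setminus I'$ reverses the sign of a term and leaves $u^{I',t}_{j,z}$ unchanged.

Start with the zero form, and treat the sets $I$ in order of nondecreasing size. When treating $I$, add a linear combination of the forms $\phi_{I,j}$. By Eq. (4), this does not change the values at the sets already treated, and it can add any linear combination of the $s_j(t)$ to the values at $(I,t)$.

Let $v(t)$ be the current value at $(I,t)$. If $P$ contains no address with this $I$, add the constant $-1-\max v$. If $(I,t^*)\in P$, add

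$$1-v(t^*)-(2+2\max|v|)\,\|t-t^*\|_2^2.$$

The new value is $1$ at $t^*$ and at most $-1$ at every other $t$. ∎

### B. The weights

In the rest of this section $K/\lambda$ is sufficiently large. In particular $\Lambda\ge21$. Let $q$ be the largest power of two not exceeding $e^{\Lambda/5}$, and let $L=\lceil\lambda/\ln q\rceil$. Then $\ln q\ge\Lambda/6$, so

$$q^L\ge S/a,\qquad L\le7\lambda/\Lambda,\qquad 6q^4\le\ell\le6Lq^4\le42\,\frac{\lambda}{\Lambda}\Big(\frac K\lambda\Big)^{4/5}=o(K).$$

We may therefore assume $\ell+4\le\epsilon K$. Set

$$G=\lfloor\epsilon N/\ell\rfloor,\qquad m=GSq^4,\qquad n=\lfloor\epsilon S/a\rfloor,\qquad p=mn.$$

We have $\epsilon NS/(12L)\le m\le\epsilon NS/6$ and $n\ge\epsilon S/(2a)$, which gives Eq. (3).

**Rows and columns.** Label the patterns by triples $\mu=(g,I,t)$. Here $g$ is one of $GS$ groups, $I\in\mathcal I$, and $t$ ranges over $n$ fixed elements of $\{1,\dots,q\}^L$. A *row* consists of the $n$ patterns with given $(g,I)$. For each $t$, divide the $m$ patterns with that label into $\lceil m/n\rceil$ *columns* of size at most $n$.

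There are $m$ rows and at most $m+n$ columns, and we call both *lines*. Every pattern lies on one row and one column. Let $F_d$ be the union of the patterns on line $d$.

**Auxiliary units.** Each line receives two *detector* features. They are packed, $S$ to a unit, into four disjoint pools of units, one for each copy of the row detectors and one for each copy of the column detectors.

There are also $G$ banks of $\ell$ *code* units. A group $g$ is identified with a bank and a state $k\in\{1,\dots,S\}$. State $k$ of the units of that bank supplies the $\ell$ code features $(g,j,z)$.

Number the detector units first and the code units next. Together they form $D$, and

$$|D|\le\frac{4m+2n}{S}+2+G\ell\le\frac{2\epsilon N}{3}+\frac{2\epsilon N}{K}+2+\epsilon N\le2\epsilon N.$$

Unused features on $D$ have threshold $1$ and no weights. Units and features outside $D$ are called *ordinary*. An ordinary feature is *private* to $\mu$ if it belongs to $\xi^\mu$ and to no other pattern in the row of $\mu$.

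**Weights and thresholds.** The detectors use clipped Hebbian weights, as in [16]. Successive layers have widely separated scales, a standard way of embedding a circuit in a symmetric network [17]. All weights not listed are zero.

1. For an ordinary feature $f$ and a group $g$, apply Lemma 1 to the set of addresses $(I,t)$ such that $f$ is private to $(g,I,t)$. This set contains at most one address for each $I$. The resulting vector $w^{f,g}$ gives the weights between $f$ and the code features of $g$. Ordinary features have threshold $0$. Let $W\ge1$ bound the absolute values of all these weights.

2. Put $\Gamma=4NW$. The code feature $(g,j,z)$ has threshold $\Gamma(4Q-\frac12)$. It has weight $\Gamma(Q-\frac12R_I(z))$ with each detector of a row $(g,I)$ of its own group. It has weight $\Gamma(Q+\frac12s_j(t))$ with each detector of a column labelled $t$. These weights lie between $\Gamma Q/2$ and $2\Gamma Q$.

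3. Put $\Omega=4NQ\Gamma$ and $\theta=(\rho+r)/2$. A detector of line $d$ has threshold $-\Omega\theta K$. It has weight $-\Omega$ with every ordinary feature outside $F_d$.

### C. Retrieval

With probability tending to one, the following hold for every pattern $\mu$ and every line $d$:

$$|\xi^\mu|\ge(1-\epsilon)K,\qquad |\xi^\mu_D|\le3\epsilon K,\qquad \Big|\xi^\mu\cap\bigcup_{\mu'\in d,\ \mu'\ne\mu}\xi^{\mu'}\Big|\le2\epsilon K. \tag{5}$$

Indeed, the three variables are binomial. Their means are $K$, at most $2\epsilon K$, and at most $Kna/S\le\epsilon K$, respectively. There are $O(p^2)$ conditions, and $\ln p\le\ln K+2\lambda=o(K)$, so the Chernoff bound and a union bound suffice. From now on we assume Eq. (5).

Fix $\mu=(g,I,t)$, and call the four detectors of its two lines *correct*. Let $x^\mu$ be the state consisting of the correct detectors, the code features $(g,j,z)$ with $u^{I,t}_{j,z}=1$, and the features private to $\mu$. By Eq. (5),

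$$|x^\mu\setminus\xi^\mu|\le\ell+4\le\epsilon K,\qquad |\xi^\mu\setminus x^\mu|\le5\epsilon K.$$

Since $6\epsilon\le\delta\le\gamma$, the state $x^\mu$ is close to $\xi^\mu$ and is a cue for it. We now examine the three kinds of unit.

**Detectors.** Let $o_d$ be the number of active ordinary features outside $F_d$. In any cue for $\xi^\mu$, Eq. (5) gives

$$o_d\le rK\quad\text{if }\mu\in d,\qquad o_d\ge(\rho-5\epsilon)K\ge(\theta+\epsilon)K\quad\text{if }\mu\notin d. \tag{6}$$

The field of a detector of $d$ is $\Omega(\theta K-o_d)$ plus an input from the code units, which lies between $0$ and $2NQ\Gamma=\Omega/2$. Recall that $\epsilon K\ge1$. Whenever Eq. (6) holds, the correct detectors therefore have positive fields and all other detectors have negative fields.

**Code units.** Suppose that the active detectors are exactly the correct ones. Their input to the feature $(g,j,z)$, minus its threshold, is

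$$\Gamma\big(s_j(t)-R_I(z)+\tfrac12\big).$$

This is at least $\Gamma/2$ if $u^{I,t}_{j,z}=1$, and at most $-\Gamma/2$ otherwise. If a code feature receives input from at most three correct detectors and from no other detector, the corresponding quantity is at most $\Gamma(q^2+\frac12-\frac Q2)\le-\Gamma/2$. This applies in particular to the code features of other groups.

The ordinary units contribute at most $NW=\Gamma/4$ in absolute value, so they cannot change these signs. Thus, when exactly the correct detectors are active, an updated code unit takes its state in $x^\mu$.

**Ordinary units.** Suppose that the state on $D$ agrees with $x^\mu$. A feature $f$ private to $\mu$ belongs to $F_d$ for both lines of $\mu$, so it is not inhibited and its field is $w^{f,g}\cdot u^{I,t}=1$. Every other ordinary feature has field at most $-1$. An updated ordinary unit therefore takes its state in $x^\mu$.

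The cyclic schedule updates the three kinds of unit in this order, so one sweep takes every cue to $x^\mu$. Since $x^\mu$ is itself a cue, the same three observations show that it is a fixed point. This proves part (i).

### D. Arbitrary update order

For part (ii), add a weight $-2\Omega K$ between any two detectors of different rows that lie on different units, and do the same for columns. Start from a cue for $\xi^\mu$ in which $D$ is quiescent.

Until all four correct detectors are active, three properties persist: no incorrect detector is active, the code units are quiescent, and Eq. (6) holds. To check this, suppose that they hold before an update. Incorrect detectors and code features then have negative fields. Ordinary features have fields at most $0$, with equality for those in $\xi^\mu$. Hence no ordinary feature appears and none belonging to $\xi^\mu$ disappears, which preserves the estimates in Eq. (6). During this period a correct detector is switched on when its unit is updated, and stays on. All four are thus active by the end of the first sweep.

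Once all four are active, the detector units never change again. An incorrect detector is inhibited by at least one correct detector on another unit, so its field is at most $\Omega K+\Omega/2-2\Omega K<0$. If $d$ is a line of $\mu$, an ordinary feature outside $F_d$ has field at most $-2\Omega+NW<0$ and cannot be switched on. Therefore $o_d\le rK$ persists, and the correct detectors keep positive fields.

By the end of the second sweep the code units agree with $x^\mu$, and by the end of the third so do the ordinary units. No further change is possible. This completes the proof of Theorem 1. ∎

## IV. UPPER BOUNDS FOR FULLY CONNECTED AND DILUTED NETWORKS

We next show that no choice of weights does essentially better. Define the energy range on sparse states by

$$\|H\|=\max_{|\sigma|\le2K}|H(\sigma)|.$$

**Theorem 2.** *For any graph and schedule, with probability tending to one, the following statements hold for every $p$ and every network.*

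*(a) If the first $p$ patterns are retrieved, with no limit on the time, then*

$$B\le C\ln\Big(2+\frac{\min\{c_M,K\}}{\lambda}\Big).$$

*(b) If they are retrieved within a fixed number $T$ of sweeps, then $B\le C_T\lambda$, that is, $p\le C_T\,c_MS^2/a$.*

*(c) Fix $\kappa>0$ and let $H\ne0$. Suppose that, for each of the first $p$ patterns, every cue that is not close to it has energy at least $\kappa\|H\|$ above its lowest-energy cue. Then*

$$B\le\frac{16}{\gamma}\ln\Big(1+\frac6\kappa\Big).$$

*The constant $C$ depends only on $\gamma$, and $C_T$ only on $\gamma$ and $T$.*

### A. Reduction to counting

Each hypothesis remains true when patterns are removed. It is therefore enough to exclude the smallest $p$ for which $B$ exceeds the stated bound. For this $p$ we have $\ln p=O(\ln(NS))=o(K)$.

Let $A$ consist of the first $\lceil\gamma N\rceil$ units. Call a pattern *typical* if

$$(1-\gamma)K\le|\xi|\le(1+\gamma)K,\qquad \gamma K/2\le|\xi_A|\le2\gamma K.$$

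By the Chernoff bound, all $p$ patterns are typical with probability tending to one. Every cue for a typical pattern has at most $(1+\gamma+r)K\le2K$ active units.

For a state $x$, define

$$\mathcal N(x)=\{y:\ y_{A^c}=x_{A^c},\ |y_A|\le3\gamma K\}.$$

**Lemma 2.** *If $x$ is close to a typical pattern $\xi$, then $x\in\mathcal N(x)$, and every member of $\mathcal N(x)$ is a cue for $\xi$.*

*Proof.* We have $|x_A|\le(2\gamma+\delta)K\le3\gamma K$. For $y\in\mathcal N(x)$,

$$|y\cap\xi|\ge|\xi|-|\xi_A|-\delta K\ge(1-4\gamma)K\ge\rho K,$$

and $|y\setminus\xi|\le(3\gamma+\delta)K\le rK$. ∎

**Lemma 3.** *Suppose that to each value of $(\xi^\mu_{A^c})_{\mu\le p}$ we assign a list of at most $V^pe^Z$ tuples of $p$ states, where $Z\le\gamma MB/8$. The probability that all patterns are typical and some listed tuple $(x^\mu)$ has $x^\mu$ close to $\xi^\mu$ for every $\mu$ is at most $e^{-\gamma MB/8}$.*

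*Proof.* Condition on the patterns outside $A$. By Eq. (2), each listed tuple is close to at most $V^p$ tuples of patterns. Each typical tuple has conditional probability at most $(a/S)^{\gamma pK/2}=V^{-4p}$. The total is at most $e^ZV^{-2p}=\exp(Z-\gamma MB/4)$. ∎

In all three cases $MB\to\infty$, so it remains to construct the lists.

### B. Unlimited retrieval time

We show that the bottoms of the wells can be recovered from their Hebbian co-activation counts, whatever weights produced them. The idea goes back to Chow's theorem on threshold functions [18].

Let $\Phi(\sigma)$ be the binary vector that records which features, and which pairs of features on connected units, are active in $\sigma$. Its dimension is at most $Nc_MS^2/2+NS\le2M$. Every Hamiltonian is a linear function of $\Phi$. So is the injective function $\tau(\sigma)=\sum_i\sigma_i(S+1)^i$.

Suppose that a network retrieves $p$ typical patterns. Let $x^\mu$ be a cue for $\xi^\mu$ of least energy, with ties resolved by the least $\tau$. The dynamics started at $x^\mu$ ends in a state close to $\xi^\mu$, which is a cue by Lemma 2. Any change would have lowered the energy, so none occurred. Hence $x^\mu$ is close to $\xi^\mu$.

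We claim that the tuple $(x^\mu)$ is determined by

$$(x^\mu_{A^c})_{\mu\le p}\qquad\text{and}\qquad\sum_\mu\Phi(x^\mu). \tag{7}$$

Suppose that $(y^\mu)$ arises in the same way, possibly from other typical patterns and another network, and has the same data (7). Lemma 2, applied to this second system, gives $|y^\mu_A|\le3\gamma K$. Thus $y^\mu\in\mathcal N(x^\mu)$, and $y^\mu$ is a cue for $\xi^\mu$.

For the first Hamiltonian we therefore have $H(y^\mu)\ge H(x^\mu)$ for every $\mu$. The sums of the two sides over $\mu$ agree by linearity, so every inequality is an equality. Consequently $\tau(y^\mu)\ge\tau(x^\mu)$ for every $\mu$. These sums also agree, so $y^\mu=x^\mu$, as claimed.

Given the patterns outside $A$, list all tuples that can arise in this way. The first part of (7) has at most $V^p$ values. To count the second, put $c'=\min\{c_M,K\}$. Each $\Phi(x^\mu)$ has at most

$$2K+K\min\{c_M,2K\}\le4Kc'$$

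nonzero entries. The second part of (7) is thus a nonnegative integer vector of dimension at most $2M$, with entries summing to at most $4pKc'=4MBc'/\lambda$. The number of such vectors is at most

$$\binom{2M+\lfloor4MBc'/\lambda\rfloor}{2M}\le\big[e(1+2Bc'/\lambda)\big]^{2M}.$$

We may take

$$Z=2M\big[1+\ln(1+2B)+\ln(1+c'/\lambda)\big].$$

If $B\ge C\ln(2+c'/\lambda)$ with $C$ large enough, then $Z\le\gamma MB/8$. Lemma 3 proves part (a).

### C. A bounded number of sweeps

Here we count trajectories, as is done for feedforward circuits [19]. We use the standard bound that, for $n'\ge d$, the truth values of $n'$ homogeneous linear inequalities in $d$ real unknowns take at most $(en'/d)^d$ combinations [19].

Start $p$ runs from the states $\xi^\mu_{A^c}$, with $A$ quiescent. For typical patterns these are cues, by Lemma 2. Suppose that the $p$ current states are given and unit $i$ is updated. The outcomes are determined by at most $2pS^2$ inequalities $h_i^k\ge h_i^l$. These are homogeneous and linear in the at most $2c_MS^2$ weights and thresholds of that unit.

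We may assume $C_T\ge1$, so that $B\ge\lambda$ and $p\ge c_M$. There are then at most $(ep/c_M)^{2c_MS^2}$ joint outcomes of the update. Multiplying over the $NT$ updates bounds the number of final tuples as the network varies. Since $p/c_M=BS^2/(a\lambda)\le2Be^{2\lambda}$, we may take

$$Z=2MT\big[2\lambda+\ln(2eB)\big].$$

This is at most $\gamma MB/8$ if $B\ge C_T\lambda$ with $C_T$ large enough, which proves part (b).

The argument does not use the symmetry of the weights. Its cues are quiescent on $A\supseteq D$, so the bound also applies to the form of retrieval in Theorem 1(ii).

### D. Extensive wells

The Hamiltonians form a space of dimension at most $2M$. On it $\|\cdot\|$ is a norm, because the states with at most two active units determine all weights and thresholds. By the usual volume argument, the unit sphere has a $\kappa/3$-net with at most $(1+6/\kappa)^{2M}$ elements.

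Consider each element $H'$ of the net, and each tuple $(v^\mu)$ of states on $A^c$ with $v^\mu$ close to $\xi^\mu_{A^c}$. For each such pair, list one tuple $(y^\mu)$ in which $y^\mu$ minimizes $H'$ on $\mathcal N(v^\mu)$. The list has at most $V^pe^Z$ entries, with $Z=2M\ln(1+6/\kappa)$.

Suppose that $H$ satisfies the hypothesis of (c) for typical patterns, and rescale it so that $\|H\|=1$. A lowest-energy cue $x^\mu$ must be close to $\xi^\mu$. Choose $v^\mu=x^\mu_{A^c}$ and $H'$ with $\|H-H'\|\le\kappa/3$. By Lemma 2, the listed state $y^\mu$ is a cue and

$$H(y^\mu)\le H'(y^\mu)+\kappa/3\le H'(x^\mu)+\kappa/3\le H(x^\mu)+2\kappa/3.$$

So $y^\mu$ is close to $\xi^\mu$. If $B$ exceeds the bound in (c), then $Z\le\gamma MB/8$, and Lemma 3 completes the proof of Theorem 2. ∎

## V. INFORMATION CAPACITY

The construction and the upper bounds match. We write $\asymp$ for equality up to constant factors, which may depend on $\rho$, $r$, $\delta$ and on the fixed numbers $T$ and $\zeta$ below.

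**Theorem 3.** *Let the connectivity be full, with $S/a\ge C_0$ and $aN/\ln(S/a)\to\infty$. For every fixed finite $T\ge1$,*

$$p_c(T)\asymp\frac{NS^2}{a}\,\min\left\{1,\ \frac{\ln\big[aN/\ln(S/a)\big]}{\ln(S/a)}\right\}. \tag{8}$$

*Equivalently, the optimal information per synapse is of order $\Lambda$. Equation (8) also holds for $T=\infty$ if $aN\le(S/a)^\zeta$ for some fixed $\zeta$.*

*Proof.* Theorem 1(i) gives the lower bound in all cases. For finite $T$, both (a) and (b) of Theorem 2 apply. They give $B=O(\ln(K/\lambda))$ and $B=O(\lambda)$, hence $B=O(\Lambda)$. If $K\le e^{\zeta\lambda}$, then $\ln(K/\lambda)\le\max\{1,\zeta\}\Lambda$, so (a) alone suffices. ∎

In particular, when $aN$ and $S/a$ are polynomially related,

$$p_c\asymp NS^2/a$$

whatever time is allowed, and the information per synapse diverges like $\ln(S/a)$.

The result includes sparse binary networks. For $S=1$ and $a=N^{-\zeta}$ with $0<\zeta<1$, the capacity is of order $N/a$, whereas Gardner's value for exact storage is $N/[2a\ln(1/a)]$. Theorem 1 holds for every sufficiently small fixed $\delta$. When $\Lambda\to\infty$, we may therefore let $\delta$ tend to zero slowly and still have $B\to\infty$.

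## VI. DISCUSSION

The logarithm in the Hebbian capacity of a Potts network is not imposed by a general limit on the information per synapse. When errors are tolerated, the optimal capacity has the plain $S^2/a$ dependence over a wide range of parameters. A general limit on Hamiltonian networks does exist, but it is logarithmic. It is set by the cost of recording the Hebbian co-activation counts, even when the weights are not Hebbian.

Theorem 2(c) explains why the constant bound works so well in familiar models. If the well depths and the energy range are both extensive, their ratio $\kappa$ is bounded below, and no learning rule improves on Eq. (1) by more than a constant factor. To store $B$ units of information per synapse, a network must have wells that are exponentially shallow in $B$ relative to its energy range.

The network of Section III is not proposed as a model of the cortex. It spends part of its error allowance on auxiliary units, its weights are not learned locally, and it overtakes Hebbian storage only at extremely large $S/a$. It handles arbitrary cues under the cyclic schedule, and arbitrary schedules for cues that leave the auxiliary units quiescent. We have not obtained both at once, and we have not extended the construction to randomly diluted graphs.

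One regime of the capacity problem remains open. If the retrieval time is unlimited and $aN$ exceeds every power of $S/a$, our results place the optimal information per synapse between the orders $\ln(S/a)$ and $\ln(aN)$. We expect the former to be correct.
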